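# The Counting Power of Fixed-Interface Clause Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed-interface clause systems (FICSs) extend hyperedge replacement by letting a variable occur several times in a clause. Shoudai, Matsumoto, Suzuki and Uchida introduced them as targets for distributional learning. We ask which sets of lengths such a system can count. For example, for which sets $T$ do the unlabeled cycles with length in $T$ form a FICS language?

We show that the answer has a threshold. Let $\tau(T)$ be the infimum of the exponents $\alpha$ such that an alternating Turing machine recognizes $T$ in space $O(\log n)$ with accepting trees of size $O(n^\alpha)$. The cycles form a FICS language if $\tau(T)<1$, and they do not if $\tau(T)>1$. The same holds for the subdivisions of any fixed graph. In particular, some FICS generates exactly the cycles of prime length. Up to polynomial padding, the sets of cycle lengths of FICSs are exactly the unary languages in LOGCFL.

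We also determine where this power ends. For the connected graphs of bounded degree in a minor-closed class there is a dichotomy: either a FICS can restrict the number of vertices to any $T$ with $\tau(T)<1$, or it can restrict it only to ultimately periodic sets. Finally, we relate these results to the finite context property.

## 1. Introduction

Parikh's theorem is one of the basic limits on context-free generation. It extends to hyperedge replacement grammars, and implies that the numbers of vertices of the graphs generated by such a grammar form an ultimately periodic set [5]. When a grammar formalism is extended, it is natural to ask what becomes of this limit.

This paper concerns the fixed-interface clause systems of Shoudai et al. [12]. They add one feature to hyperedge replacement. Several hyperedges of a clause may carry the same variable, and they are then replaced by copies of the same graph. Each copy has its own atom in the body of the clause. A system can therefore test one graph against two predicates, but only by putting two copies of it into the output. Shoudai et al. study the learning of these systems under a degree bound and the finite context property. They do not determine what repeated variables add in expressive power.

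Copying and intersection have been studied for strings. Parallel multiple context-free grammars can copy, and they generate the unary strings whose length is a power of two [11]. Ljunglöf [8] showed that, with unrestricted intersection, they describe all of polynomial time. The requirement that every test be paid for by a copy appears in length-bounded hereditary elementary formal systems [9]. The closest results to ours concern conjunctive grammars, which have unrestricted intersection. Jeż [6] used positional notation to show that they generate nonregular unary languages. Jeż and Okhotin [7] obtained every set whose positional notation is accepted by a one-way real-time cellular automaton. These constructions use intersections that leave the length unchanged, which a FICS cannot do. Dawar and Kopczyński [1] place the spectra of bounded-degree graph classes between two close complexity classes. There the graph itself records a computation, whereas an unlabeled cycle records only its length.

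Our question is which sets of lengths a FICS can count, with the cycles of prime length as a test case. To our knowledge, it has not been considered before. There are reasons to expect little. Nothing can be erased, so all working space must end up in the cycle. Every repeated variable at least halves the graph under examination, so only logarithmically many tests can be nested. Moreover, copying alone never yields an infinite set of primes (Proposition 19).

We obtain three results. First, on subdivisions of a fixed graph, FICSs simulate every alternating computation in logarithmic space with accepting trees of size $O(n^{1-\varepsilon})$, and such computations with trees of size $n^{1+o(1)}$ simulate FICSs (Theorem 8). This gives the cycles of prime length, and an exact characterization by LOGCFL up to padding. Only the exponent exactly $1$ is left undecided. Second, among connected bounded-degree graphs from a minor-closed class, this power is present precisely when the number of branch vertices is bounded (Theorem 20). Thus the paths of prime order form a FICS language, while the subcubic trees of prime order do not. Third, all the cycle languages we construct occur inside the learnable class of [12] once marked graphs are added, although some lack the finite context property on their own.

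We use several known ideas: positional notation as in [6, 7], the coding of stacks by integers, and the cutting of an accepting tree into pieces, as in Ruzzo [10], by a tree partition like that of Frederickson [3]. The new part is the accounting. We read the digits of an arbitrary length $n$ while generating it, and we run the simulation so that everything it copies or discards adds up to exactly $n$.

Section 2 recalls clause systems, and Section 3 defines the machine model. Section 4 states and proves the results.

## 2. Preliminaries

Graphs are finite, simple and undirected. They are unlabeled, except in Proposition 21. The *order* of a graph is its number of vertices. We let $0\in\mathbb N$, and write $|v|$ for the sum of the entries of a vector $v\in\mathbb N^d$.

### 2.1. Clause systems with fixed interfaces

**Definition 1 (Interfaces and patterns).** A *graph with interface* is a graph $K$ with an ordered list of distinct vertices. The length of the list is its *rank*. The other vertices form the *interior* of $K$, and $\nu(K)$ denotes their number.

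A *pattern* is a graph with interface that also has hyperedges. Each hyperedge carries a variable and an ordered list of distinct vertices, called its *ports*. To substitute $K$ for a variable, we replace every hyperedge carrying that variable by a fresh copy of $K$, and identify the interface of the copy with the ports. Parallel edges are merged.

**Definition 2 (FICS [12]).** A *fixed-interface clause* has the form
$$q(H)\leftarrow q_1(x_1),\dots,q_\ell(x_\ell),$$
where $H$ is a pattern with exactly $\ell$ hyperedges, carrying the variables $x_1,\dots,x_\ell$, and all ranks match. The variables need not be distinct. A *FICS* $\Gamma$ is a finite set of such clauses.

The sets $L(\Gamma,q)$ are the least isomorphism-closed sets with the following property for every clause. If each variable $x$ is given a graph $K_x$, and $K_{x_i}\in L(\Gamma,q_i)$ for all $i$, then the result of substituting these graphs in $H$ belongs to $L(\Gamma,q)$. A *FICS language* is a set $L(\Gamma,p)$ with $p$ of rank $0$.

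**Remark.** Our $q_i(x_i)$ abbreviates the atom with a star pattern in [12]. Atoms with the same variable may have different predicates, as they may in the clause candidates tested by the learner of [12]. Every FICS meets the bounds of [12] for suitable parameters and a suitable finite family of head frames. Hence the FICS languages of maximum degree at most $\Delta$ are exactly the members of the classes $\mathcal{FICSL}_\Delta(m,s,t,w,d)$ defined there. They are closed under finite unions.

### 2.2. Derivation trees

A graph $G\in L(\Gamma,p)$ has a *derivation tree*. Each node has a label $(q,K)$ and uses a clause, and it has one child for each body atom. We regard $K$ as a subgraph of $G$. It is a *fragment* of $G$, meaning that it contains every edge of $G$ that meets its interior. The interiors at the children of a node are disjoint subsets of the interior at the node. If the clause has head pattern $H$ and the children carry $K_1,\dots,K_\ell$, then
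$$\nu(K)=\nu(H)+\nu(K_1)+\dots+\nu(K_\ell).\tag{1}$$

A *heavy branch* starts at the root and always moves to a child with the largest $\nu$. By (1), the quantity $\nu+1$ falls by at most a constant factor at each step, and it is bounded at the leaf. Both constants depend only on $\Gamma$.

**Lemma 3.** For a fixed FICS $\Gamma$, every $G\in L(\Gamma,p)$ has a derivation tree with $O(|V(G)|+1)$ nodes.

*Proof.* Take a derivation tree with the fewest nodes. Every subtree is then a smallest one for its label, and no label occurs twice on a branch. Up to isomorphism there are finitely many labels with $\nu=0$. Hence the subtrees rooted at such nodes have bounded size.

The interiors at the other nodes are nonempty subsets of $V(G)$, any two of which are nested or disjoint. So there are at most $2|V(G)|$ different ones. The nodes with a given interior $X$ lie on one branch. Let $K$ be the fragment at the highest of them. The fragment at any of these nodes contains $X$ and all edges meeting $X$. It is therefore determined by a list of interface vertices of $K$ and a set of edges among them. Thus boundedly many nodes have interior $X$. Since every node has boundedly many children, the lemma follows. ∎

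### 2.3. Subdivisions

**Definition 4 (Subdivision languages).** Let $F$ be a graph with $k\ge1$ numbered edges. For $\mathbf n\in\mathbb N^k$, let $F(\mathbf n)$ be obtained by subdividing the $i$-th edge with $n_i$ new vertices, for each $i$. For $S\subseteq\mathbb N^k$, put $F(S)=\{F(\mathbf n):\mathbf n\in S\}$. For $T\subseteq\{3,4,\dots\}$, let $\mathrm{Cyc}(T)$ be the set of cycles with length in $T$.

## 3. Machine Model

We use alternating Turing machines with one tape, which initially holds the input and may be overwritten. A vector $\mathbf n\in\mathbb N^k$ is given as a word over $\{0,1\}^k$. Its $j$-th symbol lists the $j$-th binary digits of $n_1,\dots,n_k$, least significant first, and its last symbol is not all zero. We measure resources in terms of $|\mathbf n|$, not in terms of the length of this word.

**Definition 5 (Accepting tree).** A configuration is accepting, existential or universal. Universal configurations have exactly two successors. An *accepting tree* for a configuration is a finite tree of configurations with that configuration at the root. Its leaves are accepting, each existential node has one of its successors as its child, and each universal node has both successors as children. The *length* of a configuration is the length of the shortest tape interval containing the head and all nonblank cells.

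**Definition 6 (Tree-size exponent).** For $S\subseteq\mathbb N^k$, let $\tau(S)$ be the infimum of the $\alpha\ge0$ for which there is a machine with the following properties:

1. It accepts $\mathbf n$ if and only if $\mathbf n\in S$.
2. Every $\mathbf n\in S$ with $|\mathbf n|\ge2$ has an accepting tree with $O(|\mathbf n|^\alpha)$ nodes, all of length $O(\log|\mathbf n|)$.

If there is no such $\alpha$, then $\tau(S)=\infty$.

**Remark.** The exponent is unchanged if we allow several tapes, or deterministic subroutines running in space $O(\log|\mathbf n|)$ and time $(\log|\mathbf n|)^{O(1)}$. For a deterministic or nondeterministic machine, the tree size is the running time. Trial division thus gives $\tau\le1/2$ for the primes. The sets from [7] mentioned in the introduction have $\tau=0$.

**Proposition 7.** For $T\subseteq\mathbb N$, the language $\{1^n:n\in T\}$ is in LOGCFL if and only if $\tau(T)<\infty$.

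*Proof.* Ruzzo [10] proved that LOGCFL consists of the languages accepted by alternating machines with logarithmic work space and accepting trees of polynomial size. On a unary input, the input tape and its head can be replaced by two binary counters. Conversely, the binary notation of $n$ can be computed from $1^n$ in logarithmic space. ∎

## 4. Main Results

### 4.1. The threshold theorem and length systems

**Theorem 8 (Threshold).** Let $F$ be a graph with $k\ge1$ edges.

1. If $S\subseteq\mathbb N^k$ and $\tau(S)<1$, then $F(S)$ is a FICS language.
2. If a FICS language $L$ consists of subdivisions of $F$, then $\tau(\{\mathbf n:F(\mathbf n)\in L\})\le1$.

**Remark.** We prove part 1 in four steps:

1. Graphs are replaced by vectors of path lengths.
2. A clause with $B$ copies is made to carry out a proof step with $B-1$ premises.
3. Accepting trees are turned into balanced proofs of this kind.
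4. The given length is divided into a scaled code of its own digits and a reserve that pays for the proof.

**Definition 9 (Length system).** A *length system* has finitely many predicates, each on some $\mathbb N^d$, and finitely many clauses. A clause is a fact $q(c)\leftarrow$, or has the form
$$q(Mz+c)\leftarrow q_1(z),\dots,q_\mu(z)\qquad(\mu\ge1).$$
Here $z$ is a vector variable, $M$ and $c$ have entries in $\mathbb N$, and **every column of $M$ has sum exactly $\mu$**. The predicates denote the least relations closed under the clauses. A relation is *definable* if it is denoted by a predicate of some length system.

**Example.** If $R_1$ and $R_2$ are definable, the clause $q(2z)\leftarrow R_1(z),R_2(z)$ defines $2(R_1\cap R_2)$. The clause $q(z)\leftarrow R_1(z),R_2(z)$ is not allowed.

**Lemma 10.** If $S\subseteq\mathbb N^k$ is definable, then $F(S)$ is a FICS language.

*Proof.* The *type* of $v\in\mathbb N^d$ is the vector $\theta$ with $\theta_j=\min(v_j,2)$. Let $P(v)$ be the disjoint union of $d$ paths, the $j$-th of which has $v_j$ vertices. Its interface lists, path by path, the $\theta_j$ end vertices. The type of $v$ and the isomorphism class of $P(v)$ together determine $v$.

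For each predicate $q$ and each type $\theta$, we introduce a graph predicate $q^\theta$ of rank $|\theta|$. A fact $q(c)\leftarrow$ becomes $q^\theta(P(c))\leftarrow$, where $\theta$ is the type of $c$.

Now take a clause $q(Mz+c)\leftarrow q_1(z),\dots,q_\mu(z)$ and a type $\theta$ for $z$. We build a pattern $H$ with $\mu$ hyperedges, all carrying one variable $x$ of rank $|\theta|$, and with pairwise disjoint ports. The ports of each hyperedge fall into *slots*. There is one slot for each $j$ with $\theta_j>0$, consisting of the $\theta_j$ ports for the $j$-th path. Altogether there are $\mu$ slots of index $j$. We assign $M_{ij}$ of them to row $i$, which uses each slot exactly once by the condition on columns.

For each $i$, arrange the slots of row $i$ and $c_i$ new single vertices in a sequence. Join the last vertex of each item to the first vertex of the next by an edge. The ends of these chains form the interface of $H$. For every $v$ of type $\theta$, substituting $P(v)$ for $x$ gives $P(Mv+c)$. The type $\theta'$ of $Mv+c$ is the type of $M\theta+c$, so it does not depend on $v$. We add the clause
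$$q^{\theta'}(H)\leftarrow q_1^\theta(x),\dots,q_\mu^\theta(x).$$
By induction on derivations, $q^\theta$ generates exactly the graphs $P(v)$ such that $v$ has type $\theta$ and satisfies $q$.

Finally, let $q$ define $S$, and let $p$ be a new predicate of rank $0$. For each $\theta$, add a clause $p(H_\theta)\leftarrow q^\theta(x)$. The pattern $H_\theta$ consists of $F$ and one hyperedge on new vertices. Whenever $\theta_i>0$, the $i$-th edge of $F$ is replaced by two edges, joining its ends to the first and the last vertex of slot $i$. Then $p$ generates $F(S)$. ∎

We use the theorem of Ginsburg and Spanier [4] that the relations first-order definable in $(\mathbb N,+)$ are exactly the *semilinear* ones, that is, the finite unions of sets $c+\mathbb Nc_1+\dots+\mathbb Nc_r$.

**Lemma 11.**

1. Semilinear relations are definable. Definable relations are closed under finite unions and permutations of coordinates.
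2. If $R\subseteq\mathbb N^d$ is definable and $i_1,\dots,i_d\le d'$ are distinct, then the *cylinder* $\{z\in\mathbb N^{d'}:(z_{i_1},\dots,z_{i_d})\in R\}$ is definable.
3. If $R$ is definable and $B\ge2$, then $R^{[B]}=\{(B^ty,B^t):y\in R,\ t\ge0\}$ is definable.

*Proof.* For part 1, use facts, clauses $q(z+c_i)\leftarrow q(z)$, and clauses $q'(Mz)\leftarrow q(z)$ with a permutation matrix $M$.

For part 2, use $q(Ez)\leftarrow R(z)$, where $E$ places the coordinates at positions $i_1,\dots,i_d$. For each remaining position, add a clause for $q$ that increases this coordinate by one.

For part 3, use $q(z,1)\leftarrow R(z)$ and the clause $q(Bz')\leftarrow q(z'),\dots,q(z')$ with $B$ body atoms. ∎

The clauses in part 2 refer only to the predicate for $R$. So a cylinder over $R$ may also be used in a recursive definition of $R$ itself.

### 4.2. Simulation of alternating machines

**Definition 12 (Balanced proofs).** Let $B\ge2$, $b=B-1$, $I\subseteq\mathbb N^d$ and $J\subseteq(\mathbb N^d)^{B}$. A vector $y$ is *$0$-provable* if $y\in I$. It is *$(t+1)$-provable* if $(y,y_1,\dots,y_b)\in J$ for some $t$-provable $y_1,\dots,y_b$. It is $t$-provable *within $U$* if every vector $y'$ used in such a proof, including $y$, satisfies $|y'|\le U$.

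In the next lemma, a vector at height $t$ is stored in units of $B^t$. The last coordinate is the reserve.

**Lemma 13.** If $I$ and $J$ are semilinear, there is a definable $Q\subseteq\mathbb N^d\times\mathbb N\times\mathbb N$ such that:

1. if $(B^ty,B^t,r)\in Q$, then $y$ is $t$-provable;
2. if $y$ is $t$-provable within $U\in\mathbb N$ and $r\ge tbUB^t$, then $(B^ty,B^t,r)\in Q$.

*Proof.* Let $Q$ contain the semilinear set $I\times\{1\}\times\mathbb N$, and add the clause $Q(Y,u,r+1)\leftarrow Q(Y,u,r)$. With the variable $z=(Y,Y_1,\dots,Y_b,u,r)$, add the main clause
$$Q\bigl(BY,\ Bu,\ B(r+|Y_1|+\dots+|Y_b|)\bigr)\leftarrow \mathrm{Check}(z),\ \mathrm{Sub}_1(z),\dots,\mathrm{Sub}_b(z).$$
Here $\mathrm{Check}$ is the cylinder given by $(Y,Y_1,\dots,Y_b,u)\in J^{[B]}$, and $\mathrm{Sub}_i$ is the cylinder given by $(Y_i,u,r)\in Q$. Both are available by Lemma 11. The body has $B$ atoms, and every coordinate of $z$ has total coefficient $B$ in the head. Hence this is a length system.

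For part 1, we show by induction on derivations that every member of $Q$ has the form $(B^ty,B^t,r)$ with $y$ being $t$-provable. Only the main clause needs attention. The atom $\mathrm{Check}(z)$ gives $u=B^t$, $Y=B^ty$ and $Y_i=B^ty_i$ for some $t$ and some $(y,y_1,\dots,y_b)\in J$. Since $u$ determines $t$, the induction hypothesis applied to $(Y_i,u,r)$ shows that $y_i$ is $t$-provable. So $y$ is $(t+1)$-provable, and the head has the required form.

For part 2, put $r_t=tbUB^t$ and use induction on $t$. The case $t=0$ is clear. Suppose that $y$ is obtained from $y_1,\dots,y_b$, all $t$-provable within $U$. Then $z=(B^ty,B^ty_1,\dots,B^ty_b,B^t,r_t)$ satisfies the body. The head is $(B^{t+1}y,B^{t+1},r')$ with
$$r'\le B(r_t+bUB^t)=r_{t+1}.$$
The last coordinate can then be increased freely. ∎

Consider a rooted tree in which every node has at most two children. An *exit* of a connected set $X$ of nodes is a node outside $X$ whose parent is in $X$. A *piece* is a nonempty connected set with at most two exits.

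**Lemma 14.** Let $\rho,\sigma\ge1$ be real. A piece with at most $\rho\sigma$ nodes can be partitioned into at most $6\rho+13$ pieces with at most $\sigma$ nodes each.

*Proof.* Process the piece $X$ from the bottom up. Whenever the remaining part of $X$ at and below the current node has more than $\sigma$ nodes, mark that node and discard this part. At most $\rho$ nodes are marked, and each component formed by the unmarked nodes of $X$ has at most $\sigma$ nodes.

Also mark the parents of the exits of $X$, and then close the marked set under lowest common ancestors. The closure at most doubles its size, so now $m\le2(\rho+2)$ nodes are marked.

Each marked node is a piece by itself. Every exit of a component of unmarked nodes is marked. Such a component cannot have two exits, since their lowest common ancestor would lie in the component and be marked. So each component is a piece. Its top node is the top of $X$ or a child of a marked node, so there are at most $2m+1$ components. The total is at most $3m+1\le6\rho+13$. ∎

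We now encode a machine $\mathcal M$. Let its tape alphabet be $\{0,\dots,g-1\}$ with blank $0$. Number its states from $1$, with initial state $1$. Fix an integer $\lambda\ge1$.

A *stack* is a sequence $s_0,s_1,\dots$ of tape symbols that is eventually blank. We spread it over $\lambda$ registers
$$a_j=\sum_{i\ge0}s_{i\lambda+j}\,g^i\qquad(0\le j<\lambda).$$
This is a bijection between stacks and $\mathbb N^\lambda$. Pushing a symbol $s$ is the affine map
$$(a_0,\dots,a_{\lambda-1})\mapsto(ga_{\lambda-1}+s,\ a_0,\dots,a_{\lambda-2}).\tag{2}$$
The *code* of a configuration is the vector in $\mathbb N^{2\lambda+1}$ that lists the state, the stack to the left of the head, and the stack starting at the head and extending to the right. The zero vector is not a code.

A *claim* is a triple $(\gamma,\delta_1,\delta_2)$ of vectors in $\mathbb N^{2\lambda+1}$. We read it as the implication $\delta_1\wedge\delta_2\Rightarrow\gamma$, treating vectors as propositional variables and the zero vector as "true". Let $I$ consist of the following claims about codes:

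- $(\gamma,0,0)$, where $\gamma$ is accepting;
- $(\gamma,\delta,0)$, where $\gamma$ is existential and $\delta$ is a successor;
- $(\gamma,\delta_1,\delta_2)$, where $\gamma$ is universal and $\delta_1,\delta_2$ are its successors, in either order.

Let $J$ consist of the tuples of claims $(y,y_1,\dots,y_b)$ in which $y$ is a propositional consequence of $y_1,\dots,y_b$.

A machine step consists of boundedly many pushes and pops, so $I$ is semilinear by (2). Membership in $J$ depends only on which of the $3B$ vectors involved are equal to each other or to zero. So $J$ is semilinear as well. Write $y(\mathbf n)=(\gamma,0,0)$, where $\gamma$ codes the initial configuration on input $\mathbf n$.

**Lemma 15.** Let $B\ge56$.

1. If $y(\mathbf n)$ is $t$-provable, then $\mathcal M$ accepts $\mathbf n$.
2. Suppose that $\mathbf n$ has an accepting tree with at most $(B/8)^t$ nodes, whose codes $\gamma$ all satisfy $3|\gamma|\le U$. Then $y(\mathbf n)$ is $t$-provable within $U$.

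*Proof.* For part 1, call a vector true if it is zero or codes a configuration that has an accepting tree. All claims in $I$ are then true, and $J$ preserves truth.

For part 2, give each piece of the accepting tree the claim consisting of the codes of its top node and of its exits, padded with zeros. We show by induction on $i$ that the claim of a piece with at most $(B/8)^i$ nodes is $i$-provable within $U$. For $i=0$, the piece is a single node and its claim is in $I$.

For $i>0$, apply Lemma 14 with $\rho=B/8$ and $\sigma=\rho^{i-1}$. It gives at most $6B/8+13\le b$ parts. Each exit of a part is an exit of the whole piece or the top node of another part. Arguing from the bottom up, the claim of the piece therefore follows from the claims of the parts. We repeat one premise if there are fewer than $b$. This completes the induction. The claim of the whole tree is $y(\mathbf n)$. ∎

It remains to connect $y(\mathbf n)$ with the actual lengths. Call $(Y,u,r,m_2,\dots,m_k)$ a *$t$-record* of $\mathbf n$ if
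$$Y=B^ty(\mathbf n),\qquad u=B^t,\qquad |Y|+u+r=n_1,\qquad m_j=n_j\quad(2\le j\le k).$$
Thus a record divides the length $n_1$ into a scaled description of $\mathbf n$, the unit, and a reserve.

Records can be generated for the following reason. A clause with $A$ body atoms multiplies the total length by exactly $A$, however it distributes the copies. Hence the constants added in successive steps are the digits of the total in base $A$.

**Lemma 16.** Let $A=2^\lambda$. Suppose that $A\ge B(\lambda g+1)$ and $A>\lambda g^2+1$. There is a definable relation $\mathrm{Read}$ such that:

1. each of its members is a $t$-record of some $\mathbf n\ne0$, for some $t$;
2. it contains a $t$-record of $\mathbf n$ whenever $n_1=\max_jn_j$ and $A^{t+1}\le n_1<A^{t+2}$.

*Proof.* Let $\mathbf n\neq0$ and $\mathbf e\in\{0,\dots,A-1\}^k$. The input word of $A\mathbf n+\mathbf e$ is that of $\mathbf n$, preceded by $\lambda$ symbols determined by $\mathbf e$. These add one new digit to each register of the right stack. Hence
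$$y(A\mathbf n+\mathbf e)=\Lambda\,y(\mathbf n)+c_{\mathbf e},$$
where $\Lambda$ is a fixed diagonal matrix with entries $1$ and $g$, and $|c_{\mathbf e}|\le\lambda g$.

If $A\le n_1=\max_jn_j<A^2$, the input word has at most $2\lambda$ symbols. Then $|y(\mathbf n)|\le\lambda g^2+1<n_1$, so $\mathbf n$ has a $0$-record. We take these finitely many records as facts.

For each $\mathbf e$, add a clause whose body consists of $A$ copies of $\mathrm{Read}(Y,u,r,m_2,\dots,m_k)$. Its head is $\mathrm{Read}(Y',u',r',m_2',\dots,m_k')$, where
$$Y'=B(\Lambda Y+uc_{\mathbf e}),\qquad u'=Bu,\qquad m'_j=Am_j+e_j,$$
$$r'=A(|Y|+u+r)+e_1-|Y'|-u'.$$
In $r'$, each coordinate of $Y$ has coefficient at least $A-Bg\ge0$, and $u$ has coefficient $A-B(|c_{\mathbf e}|+1)\ge0$. Every column sum is $A$, by the choice of $r'$. So the clause is allowed.

This clause turns a $t$-record of $\mathbf n$ into a $(t+1)$-record of $A\mathbf n+\mathbf e$, which proves part 1. For part 2, start from the fact for $\lfloor\mathbf n/A^t\rfloor$ and append the remaining $t$ digits. ∎

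**Proof of Theorem 8, part 1.** By Lemma 10, it suffices to show that $S$ is definable. For $\mathbf f\in\{0,1\}^k$, put $S_{\mathbf f}=\{\mathbf n:2\mathbf n+\mathbf f\in S\}$. Then $\tau(S_{\mathbf f})<1$.

We construct a definable subset of $S$ that contains $2\mathbf n+\mathbf f$ for all but finitely many $\mathbf n\in S_{\mathbf f}$ with $n_1=\max_jn_j$. This suffices by Lemma 11(1). Indeed, we can take the union over all $\mathbf f$ and all choices of the largest coordinate, and add the finitely many exceptions.

Fix $\alpha<1$ and a machine $\mathcal M$ for $S_{\mathbf f}$ with accepting trees of size $O(|\mathbf n|^\alpha)$ and configurations of length at most $C\log_2|\mathbf n|$. The constants $\alpha$, $C$ and $g$ are now fixed. Let $\lambda$ be a power of two, and put
$$A=2^\lambda,\qquad B=A/\lambda^2.$$
Choose $\lambda$ so large that $B$ is an integer with $B\ge56$, the hypotheses of Lemma 16 hold, and
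$$B/8>A^\alpha,\qquad A/B>g^C.\tag{3}$$

Let $Q$ be given by Lemma 13 for the relations $I$ and $J$ of $\mathcal M$. With $z=(Y,u,r,m_2,\dots,m_k)$, let $Q'$ be the cylinder given by $(Y,u,r)\in Q$. Define
$$\mathrm{Out}\bigl(2\,(|Y|+u+r,\ m_2,\dots,m_k)+\mathbf f\bigr)\leftarrow\mathrm{Read}(z),\ Q'(z).$$

Suppose that $z$ satisfies the body. By Lemma 16, it is a $t$-record of some $\mathbf n$, so the head is $2\mathbf n+\mathbf f$. By Lemmas 13(1) and 15(1), the machine accepts $\mathbf n$. Thus $\mathrm{Out}\subseteq S$.

Conversely, let $\mathbf n\in S_{\mathbf f}$ with $n_1=\max_jn_j\ge A$. Choose $t$ with $A^{t+1}\le n_1<A^{t+2}$. Then $\mathrm{Read}$ contains a $t$-record $z$ of $\mathbf n$. We show that $z\in Q'$ if $t$ is large. The implicit constants below may depend on $\lambda$, but not on $\mathbf n$.

The accepting tree for $\mathbf n$ has $O(A^{\alpha t})$ nodes. By (3), this is at most $(B/8)^t$ for large $t$. Its configurations have length at most $C\lambda t+O(1)$, so each register has at most $Ct+O(1)$ digits. By Lemma 15(2), the claim $y(\mathbf n)$ is $t$-provable within some integer $U=O(g^{Ct})$. The reserve $r$ of $z$ satisfies
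$$\frac r{B^t}=\frac{n_1}{B^t}-|y(\mathbf n)|-1\ \ge\ (A/B)^t-U-1.$$
By (3), this is at least $tbU$ for large $t$. Lemma 13(2) now gives $z\in Q'$. Hence $2\mathbf n+\mathbf f\in\mathrm{Out}$. ∎

### 4.3. The converse bound and its consequences

**Proof of Theorem 8, part 2.** Let $L=L(\Gamma,p)$, and let $w$ bound the ranks in $\Gamma$. A *description* is a graph with interface on at most $|V(F)|+w$ vertices, with a binary number on each edge. It denotes the corresponding subdivision.

Every fragment $K$ of $F(\mathbf n)$ of rank at most $w$ has a description with numbers at most $|\mathbf n|$. To obtain it, keep the interface vertices and the vertices of $F$ that lie in $K$. Every other vertex of $K$ is a subdivision vertex in the interior of $K$, so both of its edges are in $K$.

The machine starts with $p$ and a description of $F(\mathbf n)$. Given a predicate $q$ and a description of a graph $K$, it proceeds as follows.

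1. It guesses a clause for $q$ and, for each distinct variable, one description with numbers at most $|\mathbf n|$.
2. It checks that substituting the described graphs in the head gives a graph isomorphic to $K$.
3. It branches universally over the body atoms, passing to each the description guessed for its variable. If the body is empty, it accepts.

In step 2, both graphs are given by boundedly many paths with binary lengths. Suppress all interior vertices of degree two. Each graph becomes a multigraph of bounded size with edge lengths, together with a bounded list of lengths of cycle components. These objects can be compared by brute force in logarithmic space and polylogarithmic time.

An accepting tree yields a derivation tree of $F(\mathbf n)$. Conversely, a derivation tree yields an accepting tree that is larger by a polylogarithmic factor. By Lemma 3, every accepted input has an accepting tree with $|\mathbf n|(\log|\mathbf n|)^{O(1)}$ nodes. ∎

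**Corollary 17.** If $\tau(T)<1$, then $\mathrm{Cyc}(T)$ is a FICS language. If $\tau(T)>1$, it is not. In particular, the cycles of prime length form a FICS language.

*Proof.* Apply Theorem 8 to a triangle $F$, for which $F(n-3,0,0)$ is the cycle of length $n$. The primes have $\tau\le1/2$. ∎

The same applies to the squares, the squarefree numbers and the twin primes. Theorem 8 also allows conditions relating several lengths. For instance, the subdivisions of $K_{1,3}$ whose legs have lengths $a,b,c$ with $ab=c$ form a FICS language.

**Corollary 18.** Let $T\subseteq\{3,4,\dots\}$. Then $\{1^n:n\in T\}$ is in LOGCFL if and only if $\mathrm{Cyc}(\{n^c:n\in T\})$ is a FICS language for some integer $c\ge1$.

*Proof.* For fixed $c$, powers $n^c$ and integer $c$-th roots are computable in logarithmic space and polylogarithmic time. Hence $\tau(\{n^c:n\in T\})=\tau(T)/c$. Now apply Proposition 7 and Corollary 17. ∎

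### 4.4. Limits of the counting power

The simulation tests copies of one graph against different predicates, and it relies on long paths having many isomorphic fragments. We show that neither feature can be dropped. For a FICS $\Gamma$, put $N_q=\{\nu(K):K\in L(\Gamma,q)\}$.

**Proposition 19.** Suppose that, in every clause of $\Gamma$, atoms with the same variable have the same predicate. If $L(\Gamma,p)$ is infinite, it contains a graph whose order is not prime.

*Proof.* On a heavy branch for a large graph, there are two nodes with the same predicate $q$ and different values of $\nu$. Let $x_0$ be the lower value. At each step of the branch, fix the graphs of all variables except the one that the branch follows. By the hypothesis, that variable may take any graph of its predicate.

By (1), we obtain maps $f(x)=ax+a_0$ and $h(x)=a'x+a_0'$, with integers $a,a'\ge1$, such that
$$f(N_q)\subseteq N_q,\qquad f(x_0)>x_0,\qquad h(N_q)\subseteq N_p.$$
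The numbers $n_i=h(f^i(x_0))\in N_p$ are strictly increasing. Take $i$ with $n_i>a$, and suppose that $n_i$ is prime. Then $f$ permutes the residues modulo $n_i$. Hence $n_i$ divides $n_j$ for some $j>i$, and $n_j$ is not prime. ∎

A *branch vertex* is a vertex of degree at least three.

**Theorem 20 (Dichotomy).** Let $\Delta\ge2$, and let $\mathcal G$ consist of the connected graphs of maximum degree at most $\Delta$ in a minor-closed class. For $T\subseteq\mathbb N$, let $\mathcal G[T]$ consist of the members of $\mathcal G$ with order in $T$.

1. If the number of branch vertices is bounded on $\mathcal G$, then $\mathcal G[T]$ is a FICS language whenever $\tau(T)<1$.
2. Otherwise, $\mathcal G[T]$ is a FICS language only if $T$ is ultimately periodic.

*Proof.* In case 1, connectivity and the degree bound imply that the number of leaves is also bounded. Hence every member with an edge is a subdivision of one of finitely many graphs $F\in\mathcal G$. For each such $F$, the set $\{\mathbf n:F(\mathbf n)\in\mathcal G\}$ is closed downwards, by closure under contraction. By Dickson's lemma [2], its complement has finitely many minimal elements. So it is decided by finitely many comparisons with constants. Its intersection with $\{\mathbf n:|V(F)|+|\mathbf n|\in T\}$ therefore has exponent at most $\tau(T)$. Apply Theorem 8 and take the finite union.

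In case 2, we have $\Delta\ge3$. By the degree bound, members of $\mathcal G$ contain arbitrarily many disjoint copies of $K_{1,3}$. Extend these copies to a spanning tree. A tree of bounded degree with many branch vertices has a path through many of them. Consequently, the minor-closed class contains every *comb*, that is, every path with one pendant leaf at each vertex.

For large $n$, put $m=\lfloor\sqrt n\rfloor-2$. Let $G_n$ be the path $v_0v_1\cdots v_{n-m-1}$ with a pendant leaf at $v_{i^2}$ for $1\le i\le m$. It has order $n$ and is a connected subgraph of a comb, so $G_n\in\mathcal G$. The distances $2i+1$ between its consecutive branch vertices are all different. For some absolute constant $c$, every connected subgraph with more than $c\sqrt n$ vertices contains two consecutive branch vertices of $G_n$.

Suppose that $\mathcal G[T]=L(\Gamma,p)$, with ranks at most $w$. Take a large $n\in T$ and a derivation tree of $G_n$. We claim that a fragment $K$ substituted for a repeated variable satisfies
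$$\nu(K)\le(3w+1)c\sqrt n.\tag{4}$$
The interior of $K$ is a union of components of the graph obtained from $G_n$ by deleting the interface of $K$. There are at most $3w+1$ such components. If (4) fails, the interior therefore contains two consecutive branch vertices and the path between them. Interior vertices of a fragment have the same degree in it as in $G_n$. So the interior of a second copy of $K$ also contains two consecutive branch vertices at this distance. The two interiors are disjoint, while the distance occurs only once. This proves (4).

Consider the initial part of a heavy branch on which $\nu$ exceeds the bound (4). Every step in it follows a variable that occurs only once in its clause. Hence the fragment at any node of this part can be replaced by any other graph of the same predicate. The value of $\nu$ then changes by the same amount at all its ancestors.

This part has $\Omega(\log n)$ different values of $\nu$. So some predicate $q$ occurs on it with two different values, and it follows that $N_q+\delta\subseteq N_q$ for some $\delta>0$. For every predicate with this property, fix one such number $\delta_q$, independently of $n$. Let $D$ be the product of the $\delta_q$. Replacing the fragment at our node for $q$ by one with $D$ more interior vertices gives $n+D\in N_p\subseteq T$.

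Thus $n+D\in T$ for all large $n\in T$, and $T$ is ultimately periodic. ∎

### 4.5. The finite context property

Let $C\odot K$ denote the graph obtained by gluing $C$ and $K$ along their interfaces. Following [12], $C$ is a *context* of $q$ if, for all $K$ for which the gluing is defined,
$$K\in L(\Gamma,q)\iff C\odot K\in L(\Gamma,p).$$
The pair $(\Gamma,p)$ has the *finite context property* (FCP) if every predicate has a context. The empty graph is always a context of $p$. The familiar device of marking each predicate places our cycle languages inside the classes studied for learning in [12].

**Proposition 21.** Let $\tau(T)<1$. For suitable parameters and additional vertex labels, some language in $\mathcal{FICSL}^{\mathrm{FCP}}_3(m,s,t,w,d)$ has exactly $\mathrm{Cyc}(T)$ as its set of graphs without additional labels.

*Proof.* Take the system for $\mathrm{Cyc}(T)$ constructed in Lemma 10. Its start predicate $p$ occurs in no body, and every other predicate generates graphs $P(v)$.

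For $q\ne p$ of rank $r$, let $C_q$ have $r$ interface vertices and a path of $r+1$ further vertices with new labels $(q,0),\dots,(q,r)$. Join the vertex labeled $(q,i)$ to the $i$-th interface vertex, for $1\le i\le r$. Add a clause that derives $p(C_q\odot K)$ from $q(K)$. All generated graphs have maximum degree at most three.

If $C_q\odot K$ is generated, its labels show that it is isomorphic to $C_q\odot K'$ for some $K'\in L(\Gamma,q)$. Each label $(q,i)$ occurs only once in this graph. So the isomorphism fixes $C_q$ and maps $K$ to $K'$. Hence $C_q$ is a context of $q$. ∎

The added graphs cannot always be omitted.

**Proposition 22.** The cycles of square length form a FICS language, but no FICS with the FCP generates this language.

*Proof.* The first statement follows from Corollary 17. Suppose that $(\Gamma,p)$ generates the language and has the FCP. Let $c_q$ be the order of a context of $q$, with $c_p=0$. For every $K\in L(\Gamma,q)$, the number $\nu(K)+c_q$ is a square. Call it the *value* of a node labeled $(q,K)$.

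Consider a clause that is used in some derivation. For each of its variables $x$, let $N_x$ be the set of numbers $\nu(K)$ such that $K$ satisfies all atoms with variable $x$. Different variables can be chosen independently. If one $N_x$ is infinite, then all the others are singletons. Otherwise, (1) would give infinitely many pairs of squares with the same nonzero difference.

Let $X$ be a large prime. In a derivation tree of the cycle of length $X^2$, take a lowest node with value $X^2$. Since $X$ is large, its clause has a variable $x$ with $N_x$ infinite. Let $Z^2$ be the value of a child for $x$. By (1),
$$X^2=\mu Z^2+\beta,$$
where $\mu\ge1$ and $(\mu,\beta)$ belongs to a finite set of integer pairs depending only on $\Gamma$.

We have $Z\ne X$ by the choice of the node. If $\beta=0$, this forces $\mu=X^2$, which is impossible for large $X$. For $\beta\ne0$, the equation has $O(\log N)$ solutions with $0\le X\le N$. This follows by factorization if $\mu$ is a square, and from the classical theory of Pell's equation otherwise. Finitely many such equations cannot cover all large primes. ∎

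## 5. Conclusions

We have asked which lengths a fixed-interface clause system can count. On subdivisions of a fixed graph, the answer is governed by the size of alternating computation trees in logarithmic space, with a threshold at exponent one. Repeated variables thus lead from ultimately periodic sets to the primes and, after polynomial padding, to exactly the unary languages in LOGCFL. In the classes of Theorem 20, this gain disappears as soon as the number of branch vertices is unbounded.

Three questions are left open. First, Theorem 8 does not decide the sets of exponent exactly one. Second, our systems have very large interface rank, and we do not know the least rank needed for the cycles of prime length. We also do not know whether the stars of prime order, which offer no long paths to use as registers, form a FICS language. Third, Proposition 22 treats the squares, and it remains to decide whether the cycles of prime length have the finite context property on their own.

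## References

[1] A. Dawar, E. Kopczyński. Bounded degree and planar spectra. *Logical Methods in Computer Science* 13(4), 2017. arXiv:1609.01789.

[2] L. E. Dickson. Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors. *American Journal of Mathematics* 35, 1913.

[3] G. N. Frederickson. Ambivalent data structures for dynamic 2-edge-connectivity and $k$ smallest spanning trees. *SIAM Journal on Computing* 26, 1997.

[4] S. Ginsburg, E. H. Spanier. Semigroups, Presburger formulas, and languages. *Pacific Journal of Mathematics* 16, 1966.

[5] A. Habel. *Hyperedge Replacement: Grammars and Languages*. Lecture Notes in Computer Science 643, Springer, 1992.

[6] A. Jeż. Conjunctive grammars generate non-regular unary languages. *International Journal of Foundations of Computer Science* 19, 2008.

[7] A. Jeż, A. Okhotin. Conjunctive grammars over a unary alphabet: undecidability and unbounded growth. *Theory of Computing Systems* 46, 2010.

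[8] P. Ljunglöf. A polynomial time extension of parallel multiple context-free grammar. In *Logical Aspects of Computational Linguistics*, Springer, 2005.

[9] S. Miyano, A. Shinohara, T. Shinohara. Polynomial-time learning of elementary formal systems. *New Generation Computing* 18, 2000.

[10] W. L. Ruzzo. Tree-size bounded alternation. *Journal of Computer and System Sciences* 21, 1980.

[11] H. Seki, T. Matsumura, M. Fujii, T. Kasami. On multiple context-free grammars. *Theoretical Computer Science* 88, 1991.

[12] T. Shoudai, S. Matsumoto, Y. Suzuki, T. Uchida. Distributional learning of graph languages generated by fixed-interface clause systems. arXiv:2604.26333, 2026.
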